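# AN EXACT EFFICIENCY BOUND FOR GRADIENT-FREE STOCHASTIC APPROXIMATION OF INFINITELY SMOOTH FUNCTIONS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function of $p$ parameters, such as a log-likelihood, is to be maximized from $n$ adaptively placed measurements with independent Gaussian errors. For a nondegenerate interior maximum, this paper finds the local minimax mean square error, including its constant, as $n\to\infty$ with $p$ fixed. Two kinds of known smoothness class are treated. In the first, all derivatives of order two and higher obey prescribed bounds on $R^p$, in an arbitrary norm. In the second, the function is bounded and holomorphic on a bounded convex complex domain and is measured only on a real convex body inside it. In both cases the constant is the value of a finite-dimensional optimal design problem. It is attained, after a negligible pilot stage, by a recursion using two measurements per iteration. For the first class this gives the exact minimax saving over finite differences. There is none under entrywise derivative bounds, and it is $p$-fold for isotropic problems with bounds in the maximum norm.

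## 1. INTRODUCTION

Stochastic approximation (SA) can locate the maximizer $\theta^*$ of a function $L(\theta)$, $\theta\in R^p$, from values of $L$ alone. The method of Kiefer and Wolfowitz [1952] (KWSA) approximates the score $s=\partial L/\partial\theta$ one coordinate at a time, at a cost of $2p$ values. For maximum likelihood problems, Spall [1987] proposed perturbing all coordinates at once and using two values. He analyzed the resulting bias under the conditions

$$|L^{(m)}_{i_1\ldots i_m}|\le\beta(m)\quad\text{for every order } m, \tag{1.1}$$

with special attention to $\beta(m)=c\rho^m$ and $\beta(m)=c\rho^m m!$. His bias bound exceeds that of finite differences by a factor of order $p^2$, and he examined numerically whether the cheaper iterations pay off. With exact values the bias can be removed by shrinking the perturbation. With noisy values, the case studied here, it cannot. One then wants to know how many measurements are needed, which perturbations are best, and how much they save.

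Later work gives partial answers. Spall [1992] obtained a $p$-fold asymptotic saving by comparing the two algorithms at common gain sequences. Sadegh and Spall [1998] optimized the perturbation distribution within the simultaneous perturbation algorithm. Neither result concerns all procedures. For finite smoothness, Fabian [1967] improved the rate in $n$, and Polyak and Tsybakov [1990] found the minimax rate. Its dependence on $p$ was studied by Bach and Perchet [2016] and Akhavan et al. [2023], and was determined for Euclidean Hölder classes by Zhang et al. [2026]. These minimax results hold up to constant factors. Lam, Li, and Zhang [2020] give exact constants for gradient estimation among linear estimators, with a sign restriction when $p>1$. An exact bound over all procedures, analogous to the Cramér-Rao bound, does not seem to be available.

This paper proves such a bound for two kinds of infinitely smooth class. With Gaussian noise of variance $\sigma^2$ and $p$ fixed, the local minimax value of $E|W(\hat\theta-\theta^*)|^2$ is asymptotic to

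$$\frac{\sigma^2\lambda_n^2}{n}\ \min_{\Delta:\ \|\Delta\|\le1}\operatorname{tr}\left[WH^{-1}(E\Delta\Delta^T)^{-1}H^{-1}W^T\right]. \tag{1.2}$$

Here $-H$ is the Hessian at $\theta^*$, and the minimum is over distributions of a perturbation $\Delta$. The slowly varying factor $\lambda_n$ and the norm are determined by the class.

* Theorem 1 treats derivative bounds $\beta(m)$ imposed on all of $R^p$ in a given norm. For Spall's two sequences, $\lambda_n\sim\rho$ and $\lambda_n\sim\frac12\rho\log n$.
* Theorem 2 treats functions that are analytic only near a convex parameter set, with measurements confined to that set. Here $\lambda_n\sim\frac12\log n$. The norm arises from the shape of the domain and varies with $\theta^*$.
* Theorem 3 gives the corresponding constant for finite-difference procedures in the setting of Theorem 1, and hence the exact saving.

Several ingredients are classical. The design duality is that of Elfving [1952] and Fedorov [1972]. The lower bound uses the van Trees inequality (Gill and Levit [1995]). The difference formula in Theorem 1 is a smoothed version of the interpolation formula behind Bernstein's inequality (Boas [1954], Chapter 11), which Theis [2023] used to differentiate band-limited functions of one parameter. For nonadaptive observations, Golubev, Levit, and Tsybakov [1996] showed that analytic classes admit exact constants because the bias is negligible. The main new step is a least favorable family that matches the optimal design exactly, in every dimension and against all adaptive procedures, together with its transfer to bounded domains.

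Section 2 sets out the problem and the algorithm. Section 3 reduces (1.2) to two deterministic properties, which Section 4 verifies. Section 5 makes the comparison with KWSA, and Section 6 discusses the scope of the results.

## 2. OVERVIEW OF THE PROBLEM AND THE SA TECHNIQUE

Subsection 2.1 defines the classes and the risk, Subsection 2.2 the design constant, and Subsection 2.3 the algorithm. Throughout, $|\cdot|$ is the Euclidean norm on $R^p$ or $C^p$, or the associated matrix norm, and $\tau=\sigma/\sqrt n$.

### 2.1 Measurements and Regularity Conditions

A *procedure* chooses points $x_1,\ldots,x_n$ in a region $X$, observes

$$y(x_t)=L(x_t)+\sigma Z_t,\qquad Z_t\ \text{independent } N(0,1),\quad \sigma>0,$$

and returns $\hat\theta$. Each choice may depend on earlier observations and on independent randomization.

Fix a compact convex set $\Theta\subset R^p$, a compact subset $\Theta_0$ of its interior, and $\mu>0$. We assume that for some $\theta^*=\theta^*(L)\in\Theta_0$,

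$$L(\theta^*)-L(\theta)\ge\tfrac{\mu}{2}|\theta-\theta^*|^2\qquad\forall\,\theta\in\Theta. \tag{2.1}$$

Then $s(\theta^*)=0$ and $H\equiv-L^{(2)}(\theta^*)\succeq\mu I$. Concavity is not required. Each class below consists of all functions satisfying (2.1) and a *smoothness condition*.

**Class $\mathcal S$.** Here $X=R^p$. Fix a norm $\|\cdot\|$ and finite positive numbers $\beta(m)$ with $\inf_m\beta(m)^{1/m}>0$. The condition is that $L\in C^\infty(R^p)$ and

$$|L^{(m)}(\theta)[u_1,\ldots,u_m]|\le\beta(m)\|u_1\|\cdots\|u_m\|\qquad\forall\,\theta,u_i\in R^p,\ m\ge2. \tag{2.2}$$

For the $\ell_1$ norm this is (1.1), imposed on all of $R^p$ for $m\ge2$.

**Class $\mathcal A$.** Here $X=\Theta$. Fix $c>0$ and a bounded convex open set $U\subset C^p$ that contains $\Theta$ and is invariant under conjugation. The condition is that

$$L\text{ is holomorphic on }U,\quad\text{real on }\Theta,\quad\text{and }|L|\le c\text{ on }U. \tag{2.3}$$

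Members of either class are uniformly Lipschitz on bounded subsets of $X$. Either smoothness condition bounds the third derivatives on $\Theta$. By taking difference quotients, we see that for functions obeying it,

$$\text{uniform convergence on }\Theta\text{ implies }C^2\text{ convergence on compact subsets of }\operatorname{int}\Theta. \tag{2.4}$$

Call $L_0$ an *interior member* of a class if its maximizer lies in $\operatorname{int}\Theta_0$, it satisfies (2.1) with some $\mu'>\mu$, and it satisfies the smoothness condition with the bounds multiplied by $1-\eta$ for some $\eta>0$. For a fixed invertible matrix $W$, the local minimax risk is

$$R_n(L_0)=\inf_{\text{procedures}}\ \sup_L\ E_L|W(\hat\theta-\theta^*(L))|^2, \tag{2.5}$$

where $L$ ranges over members of the class with $\sup_\Theta|L-L_0|\le n^{-1/4}$.

### 2.2 The Design Constant, $\nu$

Given a norm and an invertible matrix $B$, define $\nu>0$ by

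$$\nu^2=\min\{\operatorname{tr}(BM^{-1}B^T):\ M=E\Delta\Delta^T\text{ nonsingular},\ \|\Delta\|\le1\text{ a.s.}\}. \tag{2.6}$$

The moment matrices form a compact convex set, and the objective tends to infinity near its singular members. Hence the minimum is attained. By Carathéodory's theorem, an optimal $\Delta$ can be chosen with finitely many values.

**Lemma 1.** *There is a matrix $A$ with $|A^Tu|\le\|u\|$ for all $u$ and $\operatorname{tr}(BA)=\nu$. Every $A$ satisfying the first condition has $\operatorname{tr}(BA)\le\nu$.*

*Proof.* Let $M$ be optimal and $\|u\|\le1$. The derivative of the objective along the segment from $M$ to $uu^T$ is $\nu^2-|BM^{-1}u|^2$, and it must be nonnegative. Thus $A=M^{-1}B^T/\nu$ has the stated properties. For any admissible $A$, the Cauchy-Schwarz inequality gives $\operatorname{tr}(BA)\le\nu(E|A^T\Delta|^2)^{1/2}\le\nu$. *Q.E.D.*

Each class will carry norms $\|\cdot\|_\theta$ that depend continuously on $\theta\in\operatorname{int}\Theta$. For $\mathcal S$ they all equal $\|\cdot\|$, and for $\mathcal A$ they are defined in Theorem 2. We write $\nu(L)$ for (2.6) with $B=WH^{-1}$ and the norm $\|\cdot\|_{\theta^*}$.

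### 2.3 The SA Algorithm and the Estimate, $\hat s(\cdot)$

The algorithm has tolerances $0<\epsilon<1/10$ and $\zeta>0$. It uses a *differentiation rule*, that is, a family of signed measures $\kappa=\kappa_{\theta,u}$ on $X$ with $\int L\,d\kappa\approx u^Ts(\theta)$. We write $\|\kappa\|$ for total variation.

For $\mathcal S$ the rule is explicit. Let $\chi$ be a smooth even probability density supported in $[-\epsilon,\epsilon]$. For $j\ge0$ put

$$t_j=(j+\tfrac12)\pi,\qquad w_j=\frac{2(-1)^j}{t_j^2}\int\chi(\xi)\cos(t_j\xi)\,d\xi .$$

Then $\sum|w_j|\le\sum2/t_j^2=1$, and $w_j$ decays faster than any power of $j$. For a perturbation size $\delta$, set

$$\int f\,d\kappa=\sum_{j\ge0}w_j\,\frac{f(\theta+\delta t_ju)-f(\theta-\delta t_ju)}{2\delta}. \tag{2.7}$$

*Pilot stage.* Let $X_\zeta=\{x\in X:|x|\le1/\zeta\}$. Spread about $\sqrt n$ measurements evenly over a sufficiently fine fixed grid in $X_\zeta$. Averaging and rounding give a piecewise constant function $\tilde L$ such that

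$$\sup_{X_\zeta}|\tilde L-L|\le\zeta \tag{2.8}$$

except with probability $o(1/n)$, uniformly over the class. Because of the rounding there are only countably many outcomes, so the following choices are measurable.

* Let $\tilde\theta$ maximize $\tilde L$ on $\Theta_0$, and put $\tilde L=\tilde L(\tilde\theta)$ outside $X_\zeta$.
* Let $\tilde H$ be the symmetric matrix of second difference quotients of $-\tilde L$ at $\tilde\theta$, with step $\zeta^{1/3}$. Replace it by $\mu I$ unless $\tilde H\succeq\mu I/2$.
* Let $V=\{\theta:|W(\theta-\tilde\theta)|\le\zeta^{1/3}\}$.
* Let the distribution of $\Delta$ be optimal in (2.6) for $\tilde B=W\tilde H^{-1}$ and the norm $\max_{\theta\in V}\|\cdot\|_\theta$. Denote its moment matrix by $M$ and the optimal value by $\tilde\nu^2$.

*Recursion.* Starting from $\hat\theta(0)=\tilde\theta$, spend the remaining measurements on

$$\hat\theta(k)=\Pi_V\left[\hat\theta(k-1)+k^{-1}\tilde H^{-1}\hat s(\hat\theta(k-1))\right], \tag{2.9}$$

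where $\Pi_V$ is projection onto $V$ in the norm $|W\cdot|$. To form $\hat s(\theta)$, draw a fresh $\Delta$ and let $\kappa=\kappa_{\theta,\Delta}$. Draw points $x',x''$, each with law $|\kappa|/\|\kappa\|$ but not necessarily independent, and set

$$\hat s(\theta)=M^{-1}\Delta\left\{\int\tilde L\,d\kappa+\frac{\|\kappa\|}2\sum_{x=x',x''}\operatorname{sgn}_\kappa(x)\,[y(x)-\tilde L(x)]\right\}, \tag{2.10}$$

where $\operatorname{sgn}_\kappa=d\kappa/d|\kappa|$. The terms in $\tilde L$ have total mean zero and serve only to reduce the variance.

With rule (2.7) we take $x''=2\theta-x'$. The measurements then enter (2.10) through

$$\pm\Big(\sum_j|w_j|\Big)\frac{y(\theta+\delta t_J\Delta)-y(\theta-\delta t_J\Delta)}{2\delta}\,M^{-1}\Delta$$

for a random index $J$. If the $\Delta_i$ are independent signs, then $(M^{-1}\Delta)_i=1/\Delta_i$. This is Spall's estimate with a random step length and a signed weight.

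## 3. A CRITERION FOR EFFICIENCY

### 3.1 Introduction

Fix a compact set $\Theta_1\subset\operatorname{int}\Theta$ whose interior contains $\Theta_0$. Let $\lambda(a)$ be defined and bounded away from zero for small $a>0$, with

$$\lambda(Ka)\sim\lambda(a)\quad(a\to0)\qquad\text{for every fixed }K>0. \tag{3.1}$$

Put $\lambda_n=\lambda(\tau)$. Informally, $\lambda(a)$ is the highest frequency that the class allows at amplitude $a$. We require the following two properties for each $\epsilon\in(0,1/10)$.

**(D) Differentiation.** There is a constant $C_\epsilon$ such that for all small $a$, all $\theta\in\Theta_1$, and all $\|u\|_\theta\le1$, some signed measure $\kappa$ on $X$ satisfies

$$\|\kappa\|\le(1+5\epsilon)\lambda(a),\qquad\Big|\int L\,d\kappa-u^Ts(\theta)\Big|\le C_\epsilon\,a\lambda(a)$$

for every $L$ in the class. The measure depends measurably on $\theta$, and $|\kappa|/\|\kappa\|$ has sixth moment at most $C_\epsilon$.

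**(F) Least favorable family.** Let $\theta_0\in\Theta_0$ and $|A^Tu|\le\|u\|_{\theta_0}$ for all $u$. For all small $a$ there is a map $G:X\to R^p$ such that $a\,v^TG$ obeys the smoothness condition for every Euclidean unit vector $v\in R^p$, and

$$\sup_X|G|\le1,\qquad|G'(\theta_0)/\lambda(a)-A^T|\le\epsilon .$$

### 3.2 Statement and Proof

**Proposition 1.** *Suppose that (3.1), (D), and (F) hold. Then at every interior member $L_0$,*

$$R_n(L_0)\sim\frac{\sigma^2\lambda_n^2\,\nu(L_0)^2}{n}. \tag{3.2}$$

*Moreover, algorithm (2.9), with tolerances tending to zero slowly enough and not depending on $L$, satisfies*

$$E_L|W(\hat\theta-\theta^*)|^2\le(1+o(1))\frac{\sigma^2\lambda_n^2\,\nu(L)^2}{n}\quad\text{uniformly over the class.} \tag{3.3}$$

*Proof of the upper bound.* Fix $\epsilon$ and use the rule in (D) with $a=\epsilon\tau/C_\epsilon$. Write $\lambda=\lambda(a)$, so that $\lambda\sim\lambda_n$. The output is bounded, so failure of (2.8) contributes $o(1/n)$ to the risk. We therefore condition on a pilot outcome satisfying (2.8).

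By (2.1), $|\tilde\theta-\theta^*|\le2(\zeta/\mu)^{1/2}$. The bound on third derivatives gives $|\tilde H-H|=O(\zeta^{1/3})$. For $\zeta$ small, depending on $\epsilon$ but not on $L$ or $n$, it follows that $\theta^*\in V\subset\Theta_1$, that $\tilde\nu\le(1+\epsilon)\nu(L)$, and that

$$|\tilde Bs(\theta)+W(\theta-\theta^*)|\le\epsilon|W(\theta-\theta^*)|\qquad\forall\,\theta\in V. \tag{3.4}$$

Fix $\theta\in V$. Given $\Delta$, the expression in braces in (2.10) has mean $\int L\,d\kappa$. Since $E(M^{-1}\Delta\Delta^T)=I$ and $E|\tilde BM^{-1}\Delta|^2=\tilde\nu^2$, property (D) yields

$$|\tilde B(E\hat s(\theta)-s(\theta))|\le b\equiv\epsilon\tilde\nu\tau\lambda .$$

The conditional variance of the same expression is at most

$$\|\kappa\|^2\left[\sigma^2/2+E\big((L-\tilde L)^2(x')\mid\Delta\big)\right].$$

The last expectation tends to zero with $\zeta$, uniformly. On $X_\zeta$ this follows from (2.8). Off $X_\zeta$ it follows from $|L-\tilde L|(x)=O(1+|x|^2)$ and the moment bound in (D). The conditional mean is $O(\zeta^{1/3})+O(\tau\lambda)$, and $\lambda$ is bounded below. Thus, for small $\zeta$ and large $n$,

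$$E|\tilde B\hat s(\theta)|^2\le v\equiv(1+6\epsilon)^2\tilde\nu^2\sigma^2\lambda^2/2 .$$

Let $e_k=|W(\hat\theta(k)-\theta^*)|$. Projection does not increase the error, so (3.4) gives

$$E[e_k^2\mid\text{past}]\le\left[\Big(1-\frac{1-\epsilon}k\Big)e_{k-1}+\frac bk\right]^2+\frac v{k^2}.$$

Use $2be_{k-1}\le\epsilon e_{k-1}^2+b^2/\epsilon$ and put $\alpha=2-4\epsilon>1$. For $k\ge1/\epsilon$ we obtain

$$Ee_k^2\le\Big(1-\frac\alpha k\Big)Ee_{k-1}^2+\frac{2b^2}{\epsilon k}+\frac v{k^2}.$$

The sequence $v/((\alpha-1)k)+2b^2/\epsilon$ satisfies the reverse inequality. Subtracting it and iterating,

$$Ee_k^2\le\frac v{(1-4\epsilon)k}+\frac{2b^2}\epsilon+O(k^{-\alpha}).$$

At the last iteration $k\sim n/2$, so the right side is at most $(1+O(\epsilon)+o(1))\tau^2\lambda_n^2\nu(L)^2$. All estimates are uniform in $L$, and a diagonal choice of tolerances proves (3.3). By (2.1) and (2.4), $\nu(L)\to\nu(L_0)$ uniformly over the neighborhoods in (2.5). This gives the upper half of (3.2).

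*Proof of the lower bound.* Let $\theta_0$, $H_0$, $\eta$, and $\mu'$ belong to $L_0$. Put $B=WH_0^{-1}$ and take $A$ from Lemma 1. Fix $\epsilon$ and a large $K$. Take $G$ from (F) with $a=K\tau/\eta$, and define

$$L_\omega=L_0+\omega^TG,\qquad|\omega|\le K\tau .$$

These functions obey the smoothness condition and differ from $L_0$ by at most $K\tau$ on $X$.

We check (2.1) for large $n$. The maximizer $\theta_\omega$ of $L_\omega$ on $\Theta$ tends to $\theta_0$, uniformly in $\omega$. By (2.4), $-L^{(2)}_\omega\succeq\mu I$ on a fixed small ball about $\theta_0$, which gives (2.1) on that ball. Outside the ball,

$$L_\omega(\theta_\omega)-L_\omega(\theta)\ge\tfrac{\mu'}2|\theta-\theta_0|^2-o(1)\ge\tfrac\mu2|\theta-\theta_\omega|^2 .$$

Hence every $L_\omega$ is admitted in (2.5).

The score of $L_\omega$ equals $G'(\theta_0)^T\omega$ at $\theta_0$ and vanishes at $\theta_\omega$. Its derivative between these points is $-H_0+o(1)$. Therefore, uniformly in $\omega$,

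$$W(\theta_\omega-\theta_0)=D\omega+o(\tau\lambda_n),\qquad D=BG'(\theta_0)^T, \tag{3.5}$$

and $\operatorname{tr}D\ge\lambda(a)(\nu(L_0)-p|B|\epsilon)$.

Take a smooth density supported in the unit ball whose Fisher information has finite trace $I_0$. Give $\omega$ the density $\pi$ obtained by dilating it by $K\tau$. The gradient in $\omega$ of the logarithm of the joint density of $\omega$ and the data is

$$S=\nabla\log\pi(\omega)+\sigma^{-1}\sum_{t=1}^nZ_tG(x_t).$$

Its terms are uncorrelated for any adaptive choice of points. Since $|G|\le1$,

$$E|S|^2\le\frac{I_0}{K^2\tau^2}+\frac n{\sigma^2}=\frac{1+I_0/K^2}{\tau^2}. \tag{3.6}$$

For any estimate of finite Bayes risk, integration by parts in $\omega$ gives $E[(W(\hat\theta-\theta_0)-D\omega)^TS]=\operatorname{tr}D$. By the Cauchy-Schwarz inequality, (3.5), and (3.1),

$$\liminf_{n\to\infty}\frac{R_n(L_0)^{1/2}}{\tau\lambda_n}\ge\frac{\nu(L_0)-p|B|\epsilon}{(1+I_0/K^2)^{1/2}}.$$

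Let $K\to\infty$ and $\epsilon\to0$. *Q.E.D.*

## 4. THE EFFICIENCY BOUNDS

### 4.1 Introduction

We will use two classical facts (Boas [1954], Chapters 6 and 11). Suppose that $f$ is entire in one variable, $|f(z)|\le Ce^{r|z|}$, and $|f|\le1$ on the real line. Then $|f(z)|\le e^{r|\operatorname{Im}z|}$. Also $|f'|\le r$ on the real line, which is Bernstein's inequality.

Both least favorable families are built from

$$\psi(x)=\frac{\sin|x|}{|x|},\qquad F(x)=x\,\psi(x),\qquad x\in R^p .$$

Note that $F'(0)=I$, while the whole vector $F$ has length at most one. Thus every component has the slope of a sine wave, but a measurement carries no more information about all $p$ components together than it could about a single sine wave.

**Lemma 2.** *The functions $\psi$ and $F$ extend to entire functions bounded by $e^{|z|}$. The Fourier transform of $F$ is supported in the unit ball. For real unit vectors $v,u_1,\ldots,u_m$, we have $|\partial_{u_1}\cdots\partial_{u_m}v^TF|\le1$ on $R^p$.*

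*Proof.* The first claim follows from $\psi(z)=\sum_k(-z^Tz)^k/(2k+1)!$. Now let $g$ be entire, with $|g(z)|\le Ce^{|z|}$ and $|g|\le1$ on $R^p$. Apply the two facts to $z\mapsto g(x+zu)$, with $x$ real and $u$ a real unit vector. They give $|g(x+iy)|\le e^{|y|}$, and $|\partial_ug|\le1$ on $R^p$. For $g=v^TF$, the first inequality gives the support statement by the Paley-Wiener-Schwartz theorem. By Cauchy's estimate, $\partial_ug$ satisfies the same hypotheses as $g$ with a larger $C$, so the second inequality can be iterated. *Q.E.D.*

### 4.2 Prescribed Derivative Bounds

**Theorem 1.** *For the class $\mathcal S$ and the Gaussian measurements of Subsection 2.1, let*

$$\lambda_n=\inf_{m\ge2}\left(\beta(m)\sqrt n/\sigma\right)^{1/m}.$$

*Then $R_n(L_0)\sim\sigma^2\lambda_n^2\nu(L_0)^2/n$ at every interior member $L_0$. Algorithm (2.9) with rule (2.7) attains this bound in the uniform sense (3.3).*

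*Proof.* Put $\lambda(a)=\inf_{m\ge2}(\beta(m)/a)^{1/m}$. This is bounded away from zero for $a\le1$.

To prove (3.1), fix $K\ge1$ and an integer $q\ge2$. We have $\lambda(a)=O(a^{-1/(q+1)})$, so for small $a$ the terms with $m\le q$ in the definition of $\lambda(Ka)$ exceed $\lambda(a)$. The other terms are at least $K^{-1/q}\lambda(a)$. Hence $K^{-1/q}\lambda(a)\le\lambda(Ka)\le\lambda(a)$ for small $a$. Since $q$ is arbitrary, (3.1) follows.

For (F), take

$$G(\theta)=F\big(\lambda(a)A^T(\theta-\theta_0)\big).$$

Then $|G|\le1$ and $G'(\theta_0)=\lambda(a)A^T$. By Lemma 2, the $m$th derivative of $a\,v^TG$ in directions $u_1,\ldots,u_m$ is bounded by

$$a\lambda(a)^m\prod_i|A^Tu_i|\le\beta(m)\prod_i\|u_i\| .$$

For (D), define

$$\mathcal Ef=\tfrac12\sum_jw_j[f(t_j)-f(-t_j)]-f'(0).$$

We claim that for every $m\ge2$ and every smooth $f$ with bounded $m$th derivative,

$$|\mathcal Ef|\le C'_\epsilon(1-2\epsilon)^{-m}\sup|f^{(m)}|, \tag{4.1}$$

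where $C'_\epsilon$ does not depend on $m$.

The series $\sum2(-1)^jt_j^{-2}\sin(t_j\xi)$ is the triangular wave of period 4 that equals $\xi$ on $[-1,1]$. Its convolution with $\chi$ is $\gamma(\xi)=\sum w_j\sin(t_j\xi)$. Thus $\gamma(\xi)=\xi$ for $|\xi|\le1-\epsilon$, and $|\gamma'|\le1$. The functional $\mathcal E$ sends $e^{i\xi t}$ to $i(\gamma(\xi)-\xi)$. Put

$$g_m(\xi)=i(\gamma(\xi)-\xi)/(i\xi)^m .$$

This function vanishes for $|\xi|\le1-\epsilon$. Elsewhere $|g_m|\le2|\xi|^{1-m}$ and $|g_m'|\le2(m+1)|\xi|^{-m}$. By Plancherel's theorem and the Cauchy-Schwarz inequality, $g_m(\xi)=\int k_m(t)e^{i\xi t}dt$ for a kernel satisfying

$$\|k_m\|_{L^1}\le C(\|g_m\|_{L^2}+\|g_m'\|_{L^2})\le C'm(1-\epsilon)^{-m}\le C_\epsilon'(1-2\epsilon)^{-m}.$$

For compactly supported $f$, Fourier inversion gives $\mathcal Ef=\int k_mf^{(m)}$.

For general $f$, multiply by a smooth cutoff dilated to $[-r,r]$. Since $f^{(j)}(t)=O((1+|t|)^{m-j})$ for $j\le m$, the $m$th derivatives of the products are uniformly bounded. They converge pointwise as $r\to\infty$. Dominated convergence and the rapid decay of $w_j$ extend the identity to $f$. This proves (4.1).

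Now take $\delta=(1-3\epsilon)/\lambda(a)$ in (2.7). Then $\|\kappa\|\le1/\delta\le(1+5\epsilon)\lambda(a)$. Applying (4.1) to $f(t)=L(\theta+\delta tu)$ gives, for every $m\ge2$,

$$\Big|\int L\,d\kappa-u^Ts(\theta)\Big|\le\frac{C'_\epsilon}\delta\,\beta(m)\Big(\frac\delta{1-2\epsilon}\Big)^m .$$

Because $(1-2\epsilon)/\delta>\lambda(a)$, some $m$ makes the right side less than $C'_\epsilon a/\delta$. The moment condition holds because $\delta$ is bounded and $w_j$ decays rapidly. Proposition 1 now applies. *Q.E.D.*

The next two corollaries assume the conditions of Theorem 1.

**Corollary 1-1.** *If $\beta(m)=c\rho^m$, then $R_n(L_0)\sim\sigma^2\rho^2\nu(L_0)^2/n$. In general, $R_n(L_0)=O(1/n)$ if and only if $\liminf\beta(m)^{1/m}<\infty$.*

**Corollary 1-2.** *If $\beta(m)=c\rho^mm!$, then $R_n(L_0)\sim\sigma^2\rho^2\nu(L_0)^2(\log n)^2/(4n)$.*

*Proof of Corollaries.* As $a\downarrow0$, each fixed term in the definition of $\lambda(a)$ diverges, so $\lambda(a)$ increases to $\liminf\beta(m)^{1/m}$. This proves the first corollary. For the second, put $T=\log(c/\tau)\sim\frac12\log n$. Then $(m!\,e^T)^{1/m}\ge(m/e)e^{T/m}\ge T$, and Stirling's formula gives asymptotic equality at $m=\lceil T\rceil$. *Q.E.D.*

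### 4.3 Analytic Functions on a Bounded Parameter Set

A likelihood is often defined only on a restricted parameter set, so rule (2.7) may be unavailable. Class $\mathcal A$ covers this case, but it comes with no norm, and the theorem must supply one. Let $\mathcal F_T$ be the set of complex-valued holomorphic functions $f$ on $U$ with

$$|f|\le1\text{ on }\Theta,\qquad|f|\le e^T\text{ on }U .$$

For real $u$, put $N_T(\theta,u)=T^{-1}\sup_{f\in\mathcal F_T}|\partial_uf(\theta)|$.

**Theorem 2.** *For $\theta\in\operatorname{int}\Theta$, the limit*

$$\|u\|_\theta=\lim_{T\to\infty}N_T(\theta,u) \tag{4.2}$$

*exists, is a norm in $u$, and is continuous in $\theta$. With these norms, for the class $\mathcal A$ and the Gaussian measurements of Subsection 2.1,*

$$R_n(L_0)\sim\frac{\sigma^2(\log n)^2}{4n}\,\nu(L_0)^2$$

*at every interior member $L_0$. Algorithm (2.9), with a suitable rule supported in $\Theta$, attains this bound in the uniform sense (3.3).*

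*Note.* The norm (4.2) is a holomorphic counterpart of the metric in Baran's [1992] Bernstein inequality for polynomials.

*Proof.* We verify the conditions of Proposition 1 with $\lambda(a)=\log(1/a)$, for which (3.1) is clear. Translate the point under consideration to $0$. Choose $d>0$ so that the closed real and complex balls of radius $d$ about $0$ lie in $\Theta$ and $U$, respectively. Let $d_U$ be the diameter of $U$.

*Step 1: Preliminary bounds.* Suppose that the closed real and complex balls of radius $r$ about a real point $x$ lie in $\Theta$ and $U$. Then every $f\in\mathcal F_T$ satisfies

$$|f(x+iy)|\le e^{2T|y|/r}\qquad(|y|\le r). \tag{4.3}$$

To see this, consider the subharmonic function $\log|f(x+zy/|y|)|$ on the upper half-disc of radius $r$. It is at most $0$ on the diameter and at most $T$ on the arc. The harmonic measure of the arc at $i|y|$ is $(4/\pi)\arctan(|y|/r)\le2|y|/r$, which proves (4.3). Cauchy's estimate now gives $N_T(\theta,u)\le C|u|$ for $T\ge1$, locally uniformly in $\theta$.

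If $\theta'$ is real and $|\theta'|\le\epsilon d$, convexity shows that $z\mapsto\theta'+(1-\epsilon)z$ maps $\Theta$ into $\Theta$ and $U$ into $U$. Composing with this map gives $(1-\epsilon)N_T(\theta',u)\le N_T(0,u)$. The same argument applies at any interior point. The seminorms $N_T$ are therefore equicontinuous in $(\theta,u)$ on compact sets. Once the limit (4.2) is shown to exist, it is continuous and the convergence is locally uniform.

*Step 2: Attainable frequencies.* Call $\xi\in R^p$ *attainable* if there are $T_0>0$ and $f\in\mathcal F_{T_0}$ with

$$f(0)=1,\qquad\nabla f(0)=iT_0\xi .$$

Let $\Omega$ be the closure of the set of attainable frequencies, and put $h(u)=\sup_{\xi\in\Omega}\xi^Tu$.

If $f_1,f_2$ attain $\xi_1,\xi_2$ with exponents $T_1,T_2$, then $f_1^kf_2^l$ attains $(kT_1\xi_1+lT_2\xi_2)/(kT_1+lT_2)$. Hence $\Omega$ is convex. The function $\overline{f(\bar z)}$ attains $-\xi$, so $\Omega$ is symmetric. The functions $e^{i\xi^Tz}$ show that $\Omega$ contains the ball of radius $1/d_U$. Finally,

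$$f^{\lfloor T/T_0\rfloor}\in\mathcal F_T,\qquad f(z/T)^{\lfloor T/T_0\rfloor}\to e^{i\xi^Tz}\quad(T\to\infty) \tag{4.4}$$

locally uniformly on $C^p$. Thus $h(u)\le\liminf N_T(0,u)<\infty$, and $h$ is a norm.

*Step 3: The limit (4.2) equals $h$.* Let $u\ne0$ and $0<N'<N=\limsup N_T(0,u)$. We show that $h(u)\ge N'$.

Along a sequence $T\to\infty$, choose $f_T\in\mathcal F_T$ with $|\partial_uf_T(0)|/T\to N$. By (4.3), a subsequence of the one-variable functions $z\mapsto f_T(zu/T)$ converges locally uniformly to an entire function $g$ of exponential type. We have $|g|\le1$ on the real line and $|g'(0)|=N$. Bernstein's inequality rules out the bound $|g(z)|\le e^{N'|\operatorname{Im}z|}$. So there are real $t_0$ and $t\ne0$ with

$$|g(t_0+it)|>e^{N'|t|}.$$

Replacing $u$ by $-u$ if necessary, assume $t>0$.

Fix a small $\epsilon>0$, and define

$$P(z)=f_T(z)\exp(-\sqrt T\,z^Tz),\qquad Y(r)=e^{-N'r}\max_{x\in(1-\epsilon)\Theta}|P(x+iru/T)| .$$

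For large $T$, the function $Y$ is continuous on $[0,t]$, with $Y(0)\le1<Y(t)$. Let $r>0$ be the first point at which it equals $(1+Y(t))/2$. Let $x$ attain the maximum there, and put $z_0=x+iru/T$. Then $|P(z_0)|\ge1$. Since the level was not reached earlier,

$$\frac{\partial}{\partial r}\log|P(x+iru/T)|\ge N'. \tag{4.5}$$

By (4.3) with radius $\epsilon d$, the values $|f_T(z_0)|$ are bounded as $T\to\infty$. The Gaussian factor and the inequality $|P(z_0)|\ge1$ then force $z_0\to0$. In particular, $x$ is an interior maximizer for large $T$. The real part of $\nabla P(z_0)/P(z_0)$ therefore vanishes, so $\nabla P(z_0)/P(z_0)=iT\xi_0$ with $\xi_0$ real. Inequality (4.5) says that $-\xi_0^Tu\ge N'$.

Now put

$$Q(z)=P(z_0+(1-2\epsilon)z)/P(z_0).$$

When $|z_0|\le\epsilon d$, convexity gives $z_0+(1-2\epsilon)U\subset U$ and $x+(1-2\epsilon)\Theta\subset(1-\epsilon)\Theta$. Hence $Q\in\mathcal F_{T'}$, where $T'=T+d_U^2\sqrt T$. Also $Q(0)=1$ and $\nabla Q(0)=i(1-2\epsilon)T\xi_0$. So $(1-2\epsilon)(T/T')\xi_0$ is attainable, and

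$$h(u)=h(-u)\ge(1-2\epsilon)(T/T')N' .$$

Letting $T\to\infty$, $\epsilon\to0$, and $N'\to N$ gives $h(u)\ge N$. With Steps 1 and 2, this proves the assertions about (4.2).

*Step 4: Property (D).* Put $T=\log(1/a)$, and let $\theta\in\Theta_1$ and $\|u\|_\theta\le1$. For small $a$, uniform convergence in (4.2) gives $\Lambda\equiv TN_T(\theta,u)\le(1+\epsilon)T$. By homogeneity, every bounded holomorphic function $f$ on $U$ satisfies

$$|\partial_uf(\theta)|\le\Lambda\sup_\Theta|f|+\Lambda a\sup_U|f| .$$

Restrict attention to functions that are real on $\Theta$. By the Hahn-Banach theorem, $f\mapsto\partial_uf(\theta)$ is a sum of two linear functionals, one dominated by each term on the right. The first is represented by a signed measure $\kappa$ on $\Theta$ with $\|\kappa\|\le\Lambda$. The second is at most $\Lambda ac$ in magnitude on the class. Rounding $\theta$ to a finite grid of mesh $a$ makes the choice measurable. It adds an error $O(a)$ and changes the bound on $\|\kappa\|$ by a factor $1+o(1)$. The moment condition holds because $\Theta$ is bounded.

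*Step 5: Property (F).* The condition $|A^Tu|\le h(u)$ means that $A$ maps the Euclidean unit ball into $\Omega$. The plan is to approximate $F(A^Tx)$ by exponentials with attainable frequencies and then replace them by the powers in (4.4).

Let $\phi$ be the Fourier transform of a smooth even probability density supported in the unit ball, and put

$$\Phi(x)=F((1-\epsilon)x)\,\phi(\epsilon x).$$

By Lemma 2, $\Phi$ is a Schwartz function of the form $\int_{|v|\le1}e^{iv^Tx}\hat\Phi(v)\,dv$. It satisfies $|\Phi|\le1$ and $\Phi'(0)=(1-\epsilon)I$. Let $I_\epsilon=\int|\hat\Phi|$.

In the integral for $\Phi(A^Tx)$, partition the ball into small cells, and on each cell replace $Av$ by one nearby attainable frequency. For a fine enough partition, this gives a finite sum $q(x)=\sum_jc_je^{i\xi_j^Tx}$, $c_j\in C^p$, such that

$$\sum_j|c_j|\le I_\epsilon,\qquad|q'(0)-(1-\epsilon)A^T|\le\epsilon,\qquad|q(x)|\le1+\epsilon\ \text{ for real }|x|\le I_\epsilon/\epsilon .$$

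Let $f_j\in\mathcal F_{T_j}$ attain $\xi_j$. Define

$$q_T(z)=\sum_jc_jf_j(z)^{\lfloor T/T_j\rfloor},\qquad G(z)=\frac{\psi(\epsilon Tz)}{1+2\epsilon}\cdot\frac{q_T(z)+\overline{q_T(\bar z)}}2 .$$

Then $G$ is holomorphic on $U$ and real on $\Theta$. By (4.4), $q_T(z/T)\to q(z)$ locally uniformly. So for large $T$ we have $|G(x)|\le1$ at all $x\in\Theta$ with $|Tx|\le I_\epsilon/\epsilon$. At the other points of $\Theta$ we have $|q_T|\le I_\epsilon$ and $|\psi(\epsilon Tx)|\le1/I_\epsilon$, so again $|G|\le1$.

On $U$ we have $|G|\le I_\epsilon e^{(1+\epsilon d_U)T}$. Choose $T$ to make this bound equal to $c/a$. Then $a\,v^TG$ satisfies (2.3), and $T\sim\lambda(a)/(1+\epsilon d_U)$. Since $\psi(0)=1$ and $\nabla\psi(0)=0$,

$$G'(0)/\lambda(a)=A^T+O(\epsilon)+o(1)\qquad(a\to0),$$

where the constant in $O(\epsilon)$ depends only on $A$ and $d_U$. As $\epsilon$ is arbitrary, (F) holds. Proposition 1 completes the proof. *Q.E.D.*

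**Corollary 2-1.** *Let $\Theta=[-1,1]^p$, and let $U$ be the product of $p$ copies of the elliptical region $\{\cos z:|\operatorname{Im}z|<1/\rho\}$. Then*

$$\|u\|_\theta=\rho\max_i\frac{|u_i|}{(1-\theta_i^2)^{1/2}} .$$

*If $L_0$ is an interior member of $\mathcal A$ with $WH^{-1}=I$, then*

$$R_n(L_0)\sim\frac{\sigma^2\rho^2(\log n)^2}{4n}\sum_{i=1}^p\frac1{1-(\theta_i^*)^2}.$$

*Proof.* Write $\theta_i=\cos\varphi_i$ with $0<\varphi_i<\pi$, and put $v_i=-u_i/\sin\varphi_i$. For $f\in\mathcal F_T$, the three-lines theorem gives

$$|f(\cos(\varphi+zv))|\le\exp(T\rho\|v\|_\infty|\operatorname{Im}z|)$$

in the strip $\rho\|v\|_\infty|\operatorname{Im}z|<1$, where the cosine acts on each coordinate. Rescaling $z$ by $1/T$, passing to a limit, and applying Bernstein's inequality gives $\|u\|_\theta\le\rho\|v\|_\infty$.

The Chebyshev polynomial of degree $\lfloor\rho T\rfloor$ in the $i$th coordinate belongs to $\mathcal F_T$. Along a subsequence it gives $\|u\|_\theta\ge\rho|v_i|$ whenever $\varphi_i/\pi$ is irrational. Continuity extends this to all $\theta$.

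Finally, $\operatorname{tr}M^{-1}\ge\sum1/M_{ii}\ge\sum\rho^2/(1-\theta_i^2)$ in (2.6). Equality holds for independent symmetric $\Delta_i=\pm(1-\theta_i^2)^{1/2}/\rho$. *Q.E.D.*

## 5. COMPARISON WITH FINITE-DIFFERENCE PROCEDURES

Call a procedure *coordinatewise* if it takes measurements in pairs, at points differing in a single coordinate, and uses only the difference within each pair. The points may be anywhere and may be chosen adaptively. This includes KWSA with any gains, averaging, or higher-order difference formula. Let $R_n^{KW}$ denote (2.5) restricted to such procedures, and let $I_i$ be the $i$th column of the identity matrix.

**Theorem 3.** *In the setting of Theorem 1, suppose that $\|u\|_\infty\le\|u\|\le\|u\|_1$ for all $u$. Let $B=WH^{-1}$ at an interior member $L_0$. Then*

$$R_n^{KW}(L_0)\sim\frac{\sigma^2\lambda_n^2}{n}\,\nu_1^2,\qquad\nu_1=\sum_{i=1}^p|BI_i| .$$

*Proof.* Put $q_i=BI_i/|BI_i|$. For the $\ell_1$ norm, the matrix $A$ with rows $q_i^T$ is admissible in Lemma 1 and has $\operatorname{tr}(BA)=\nu_1$. The design taking $\Delta=I_i$ with probability $|BI_i|/\nu_1$ gives the value $\nu_1^2$ in (2.6). This design is therefore optimal for the $\ell_1$ norm.

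The given class is contained in the $\ell_1$ class with the same $\beta$. Apply the algorithm of Theorem 1 for that larger class, using designs of the form just described. Its recursion is coordinatewise. The algorithm is unchanged when a constant is added to $\tilde L$, so the pilot can be run from differences along the edges of a rectangular grid. This proves the upper bound.

For the lower bound, repeat the argument in Proposition 1 with $a=pK\tau/\eta$ and

$$G(\theta)=\sum_{i=1}^pq_i\sin\big(\lambda(a)(\theta_i-\theta_{0i})\big).$$

Here $|G|\le p$, and the $m$th derivatives of $\omega^TG$ are bounded by $p|\omega|\lambda(a)^m\prod\|u_j\|_\infty$. So the functions $L_\omega$ are again admitted in (2.5). If $x$ and $x'$ differ in one coordinate, then $|G(x)-G(x')|\le2$. There are at most $n/2$ differences, each with noise variance $2\sigma^2$, so (3.6) still holds. Now $\operatorname{tr}D=\lambda(a)\nu_1$, and the result follows. *Q.E.D.*

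By (3.1), the risk ratio $\nu_1^2/\nu(L_0)^2$ is also the factor by which coordinatewise procedures must increase $n$ to match the optimal risk. The next two corollaries assume the conditions of Theorem 3.

**Corollary 3-1.** *Under entrywise bounds on $R^p$, that is, for the $\ell_1$ norm, $R_n^{KW}/R_n\to1$ for every $W$ and every interior member.*

**Corollary 3-2.** *If the norm is $\ell_q$ and $B$ is a multiple of the identity, then*

$$R_n^{KW}/R_n\to p^{\max(0,\,1-2/q)} .$$

*For $q\ge2$, independent Bernoulli perturbations $\Delta_i=\pm p^{-1/q}$ form an optimal design. For $q=\infty$ the saving is exactly $p$.*

*Proof of Corollaries.* The proof of Theorem 3 showed that $\nu=\nu_1$ for the $\ell_1$ norm. Now take $B=I$, so that $\nu_1=p$. For $q\le2$, the matrix $A=I$ and the uniform coordinate design give $\nu=p$. For $q\ge2$, the matrix $A=p^{1/q-1/2}I$ and the Bernoulli design give $\nu=p^{1/2+1/q}$. *Q.E.D.*

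*Note.* Corollary 3-1 does not conflict with Spall [1992], who compares two specified algorithms on a fixed function. It shows that bounds of the form (1.1), imposed globally, cannot by themselves give simultaneous perturbation an asymptotic minimax advantage. Such an advantage requires further control of the mixed derivatives, as (2.2) provides for $q>2$.

## 6. CONCLUDING REMARKS

For the classes $\mathcal S$ and $\mathcal A$, the best attainable accuracy of gradient-free SA is that of an optimally designed linear regression. The smoothness class determines the design region, and the Hessian and the loss determine the design. Two measurements per iteration suffice to attain the bound. In $\mathcal S$, coordinate perturbations and Bernoulli perturbations are both exactly optimal, the first for the $\ell_1$ norm and the second for isotropic problems in the maximum norm.

The results are asymptotic with $p$ fixed, and the procedures use knowledge of the class, $\sigma$, and $n$. The pilot grid was chosen for a short proof and is exponentially large in $p$. The rule in Theorem 2 is shown to exist but is not given in closed form. Finally, the proofs rely on the slow variation (3.1), which fails when only finitely many derivatives are bounded. The exact constant in that case is not determined here.
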